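# A rule of signs for multiphasic dose response, with an application to a kinetic proofreading model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known graph conditions tell when a steady state dose response must be monotonic. We ask how many times it can rise and fall, for mass-action networks of activation and inhibition with arbitrary rate constants. Without feedback, the number of monotone phases is at most the number of input-output paths. If no species is both activated and inhibited, with feedback allowed, an analogue of Descartes' rule of signs holds: there are at most as many rising phases as positive input-output walks, and at most as many falling phases as negative ones. The largest number of phases for $n$ species without feedback is exactly $2^{n-1}$. With arbitrary feedback, a nonconstant response along a nondegenerate branch has at most $n2^n+1$ phases, and takes each value at most $2^{n-1}$ times; the second bound is sharp. For acyclic networks of general rational modules, we find the exact maximum number of phases for every graph. Finally, we apply the bounds to a model of T-cell activation.

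## I. Introduction and background

The shape of a dose response curve is often used as evidence about the network that produced it. Lever et al. [1] inferred an incoherent feedforward loop (IFFL) from the bell-shaped response of T-cells to antigen. Yu and Sontag [2], [3] made this type of inference rigorous. For ODE systems whose Jacobian has constant signs and negative diagonal, a stable nonmonotonic response requires an IFFL, or both a positive and a negative feedback loop. The theory of monotone systems [4] gives monotonicity when all input-output walks have the same sign.

These results use only one feature of the data, namely whether the curve is monotonic. Measured curves can have several phases [5], and one would like each additional phase to say more about the mechanism. For unrestricted kinetics it says nothing more. An IFFL with two paths can subtract one increasing function from another, and so produce any number of phases. We therefore work with the mass-action activation-inhibition networks used in [1] and formalized in [2].

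The table summarizes our bounds, which hold for all rate constants. A species is *push-pull* if it has both an activator and an inhibitor. The remaining terms are defined in Section III.

| Network with $n$ species | Bound |
|---|---|
| No feedback | phases $\le$ input-output paths $\le 2^{n-1}$ |
| No push-pull species, feedback allowed | rising phases $\le$ positive walks, and falling phases $\le$ negative walks |
| Arbitrary, nonconstant response on a nondegenerate branch | doses with equal response $\le \nu(G)\le 2^{n-1}$, and phases $\le n2^n+1$ |

All these bounds are attained, except for $n2^n+1$, which is correct to within a factor of order $n$. For two phases, the first two rows together say that a network without feedback or push-pull species needs a positive and a negative path, which is the familiar IFFL condition. For more phases they give new constraints. Two examples show that the rule of signs in the second row fails if push-pull species are allowed, or if walks are replaced by paths.

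The closest quantitative work we know concerns other classes of models. Floyd et al. [6] study how the turning points of a single Markov network are limited by the number of transitions on which the input acts. Sontag [7] proves that a fully bound scaffold complex has a unique maximum, and finds multiphasic responses for partial complexes. Pérez Millán and Dickenstein [8] use elimination to bound the values of a response curve.

Several of our tools are classical. Lemma II.1 is a variation diminishing statement of the kind studied in [9]. Lemma II.3 uses Hermite's quadratic form [10], the count of negative squares familiar from [11], and positive real functions from circuit theory [12]. The construction in Theorem III.6 uses repeated folding, as do depth separation results for neural networks [13].

### A. Notations

- $[n]=\{1,\dots,n\}$, and $J$ is an open interval in $(0,\infty)$.
- A *phase* of a nonconstant analytic function on $J$ is a maximal subinterval on which it is strictly monotonic. It is *rising* or *falling* accordingly. A constant function has no phases.
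- A *turning point* is a common endpoint of two phases.

Having at least $k$ phases, or $k$ rising or $k$ falling phases, is witnessed by finitely many strict inequalities between values of the function. Hence upper bounds on these numbers pass to pointwise limits that are analytic.

## II. Phases of a rational function

### A. Counting all phases

The derivative of a rational function of degree $d$ can have $2d-2$ positive zeros. Nonnegative coefficients in the denominator cut this number in half.

**Lemma II.1.** *Let $N,D$ be real polynomials of degree at most $d$, where $D\neq0$ has nonnegative coefficients. If $f=N/D$ is not constant, then $f'$ has at most $d-1$ zeros in $(0,\infty)$, counted with multiplicity. In particular, $f$ has at most $d$ phases.*

*Proof.* We use induction on $d\geq 1$. If $D$ is constant, then $f$ is a polynomial and the claim is clear. Otherwise $D'>0$ on $(0,\infty)$. Put $f_1=N'/D'$ and $g=D(f_1-f)$. Direct calculation gives
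$$f'=\frac{D'}{D^2}\,g,\qquad g'=Df_1' .$$
If $f_1$ is constant, as it must be when $d=1$, then $g$ is a nonzero constant and $f'$ has no positive zeros. Otherwise, $D'$ has nonnegative coefficients, so by induction $f_1'$ has at most $d-2$ positive zeros. By Rolle's theorem $g$ has at most $d-1$, and so does $f'$. ∎

### B. Counting falling phases

**Lemma II.2.** *Let $f$ be a real rational function that is finite at $\infty$, and whose poles are simple and have negative real part. Let $\kappa$ be the number of conjugate pairs of nonreal poles, plus the number of real poles with positive residue. Then $f$ has at most $\kappa$ falling phases on $(0,\infty)$.*

*Proof.* Suppose there are $\kappa+1$ falling phases. Then $f'$ has alternating signs at $2\kappa+1$ positive points, and is negative at the first. Let $F(u)=f(u)+u/(u+\delta)$, where $-\delta$ is not a pole of $f$. For small $\delta>0$, the derivative $F'$ has the same signs at these points, and $F'(0)>0$. So $F'$ has $m=2\kappa+1$ distinct positive zeros $u_1,\dots,u_m$.

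Let $E$ be the monic polynomial with a simple zero at each nonreal pole of $f$, and a double zero at each real pole with positive residue. It has degree $2\kappa$. Its coefficients are positive, because its zeros have negative real part. Consider the real vector space $W=\{N/E:\deg N<2\kappa\}$. By partial fractions,
$$F(u)=\text{const}+r(u)-\sum_l\frac{\beta_l}{u+q_l},\qquad r\in W,\quad \beta_l>0,\quad q_l>0 .\tag{1}$$
The sum is not empty, since it contains the pole $-\delta$. Moreover $E(-q_l)>0$ for each $l$, because the real zeros of $E$ are double and differ from $-q_l$.

As $\dim W<m$, there is a vector $c\neq0$ such that the functional $\Lambda(h)=\sum_i c_ih'(u_i)$ vanishes on $W$. We claim that
$$\psi(q):=\Lambda\!\left(\frac1{(u+q)E(u)}\right)\ne0\qquad\text{for all }q>0 .$$
Otherwise $\Lambda$ would vanish on the $m$-dimensional space of functions $N/((u+q)E)$ with $\deg N<m$. A nonzero function in this space is not constant, so by Lemma II.1 its derivative cannot vanish at all of $u_1,\dots,u_m$. Hence $h\mapsto(h'(u_i))_i$ maps the space onto $\mathbb R^m$, which forces $c=0$. This proves the claim. By continuity, $\psi$ has constant sign.

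Finally,
$$\frac1{u+q}-\frac{E(-q)}{(u+q)E(u)}=\frac{E(u)-E(-q)}{(u+q)E(u)}\in W,$$
so $\Lambda(1/(u+q))=E(-q)\psi(q)$. Applying $\Lambda$ to (1) gives
$$0=\Lambda(F)=-\sum_l\beta_lE(-q_l)\psi(q_l).$$
All terms of the sum are nonzero and have the same sign, which is a contradiction. ∎

The next lemma bounds $\kappa$ without locating any poles.

**Lemma II.3.** *Let $y$ be a real rational function that is analytic with $\operatorname{Re}y>0$ on the half-plane $\operatorname{Re}u>0$. Suppose that*
$$\frac{y(u)-y(v)}{u-v}=\sum_P\varepsilon_P\,\chi_P(u)\chi_P(v),\tag{2}$$
*where the sum is finite, each $\chi_P$ is a real rational function, and $\varepsilon_P=\pm1$. Then on $(0,\infty)$, the number of falling phases of $y$ is at most the number of negative $\varepsilon_P$. The number of rising phases is at most the number of positive $\varepsilon_P$.*

*Proof.* Assume that $y$ is not constant. Choose $c>0$ so that $-c$ is neither a critical value of $y$, nor $y(\infty)$, nor the value of $y$ at a pole of some $\chi_P$. The function $f=-1/(y+c)$ has the same rising and falling phases as $y$, and is finite at $\infty$. Its poles form the set $Z=\{z:y(z)=-c\}$. They are simple, with residues $-1/y'(z)$. They have negative real part, since $\operatorname{Re}y\geq0$ wherever $y$ is finite on the closed right half-plane. Thus Lemma II.2 applies to $f$.

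On the real vector space of all $\xi\in\mathbb C^Z$ with $\xi_{\bar z}=\overline{\xi_z}$, consider the quadratic form
$$Q(\xi)=\sum_{z\in Z}y'(z)\,\xi_z^2 .$$
Each conjugate pair contributes one positive and one negative square. A real $z$ contributes a negative square exactly when the residue of $f$ at $z$ is positive. So the negative index of $Q$ is $\kappa$.

At $(u,v)=(z,z')\in Z\times Z$, the left side of (2) equals $y'(z)$ if $z=z'$, and $0$ otherwise. Therefore
$$Q(\xi)=\sum_P\varepsilon_P\Big(\sum_{z\in Z}\chi_P(z)\xi_z\Big)^2 .$$
The inner sums are real linear forms, so $\kappa$ is at most the number of negative $\varepsilon_P$.

For rising phases, apply this result to $1/y$. It satisfies the same hypotheses, with $-\varepsilon_P$ and $\chi_P/y$ in place of $\varepsilon_P$ and $\chi_P$. ∎

## III. Steady state response of an activation-inhibition network

Let $G$ be a signed digraph on $\{0,1,\dots,n\}$, with no self-loops, no parallel edges, and no edges into $0$. Node $0$ is the dose, $x_0=u>0$. A positive edge $l\to i$ means that $l$ activates $i$, and a negative edge means that $l$ inhibits $i$. Write $\mathrm{Act}(i)$ and $\mathrm{Inh}(i)$ for the two sets of regulators of $i$. The active concentrations $x_i\in(0,T_i)$, $i\in[n]$, satisfy
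$$\dot x_i=F_i(x,u):=\Big(a_i+\sum_{l\in \mathrm{Act}(i)}k_{il}x_l\Big)(T_i-x_i)-\Big(b_i+\sum_{l\in \mathrm{Inh}(i)}k_{il}x_l\Big)x_i ,\tag{3}$$
where all constants are positive. This is the model of [2, Section IV], except that the dose may act on several species.

Fix an output $j\in[n]$. An *I/O walk* is a directed walk from $0$ to $j$, and an *I/O path* is one with no repeated node. The sign of a walk is the product of the signs of its edges. The network is *feedforward* if $G$ is acyclic.

**Definition III.1.** A *nondegenerate branch* is a $C^1$ family of steady states $x^*(u)$, $u\in J$, along which $\partial F/\partial x$ is nonsingular. Its *response* is the function $x_j^*(u)$.

By the implicit function theorem, a response is analytic.

### A. Feedforward networks

A feedforward network has a unique steady state for every $u>0$. Its Jacobian is triangular with negative diagonal, after reordering the species.

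**Theorem III.2.** *If a feedforward network has $p$ I/O paths, then its response has at most $p$ phases. If the response is not constant, its derivative vanishes at no more than $p-1$ doses.*

*Proof.* Let $p_i$ be the number of paths from $0$ to $i$, so that $p_0=1$ and $p_i=\sum_{l\to i}p_l$. We claim that $x_i^*=N_i/D_i$, where $N_i,D_i$ are nonzero polynomials in $u$ with nonnegative coefficients and degree at most $p_i$. This holds for $x_0=u$. By (3),
$$x_i^*=T_i\,\frac{a_i+\sum_{l\in\mathrm{Act}(i)}k_{il}x_l^*}{a_i+b_i+\sum_{l\to i}k_{il}x_l^*}.$$
Multiplying numerator and denominator by $\prod_{l\to i}D_l$ proves the claim by induction along the graph. Now apply Lemma II.1. ∎

### B. The rule of signs

Suppose that no species is push-pull, so all edges into $i$ have a common sign $\varepsilon_i$. If there are no such edges, take $\varepsilon_i=-1$. Put $\gamma_i=a_i+b_i$ and $y_i=\sum_{l\to i}k_{il}x_l$. Then (3) reads $\dot x_i=(\gamma_i+y_i)(\Phi_i-x_i)$, where
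$$\Phi_i=T_i-\frac{T_ib_i}{\gamma_i+y_i}\quad\text{if }\varepsilon_i=1,\qquad \Phi_i=\frac{T_ia_i}{\gamma_i+y_i}\quad\text{if }\varepsilon_i=-1.\tag{4}$$

**Lemma III.3.** *If no species is push-pull, then for each $u>0$ there is a unique steady state, and its Jacobian is Hurwitz. The iterates of $\Phi(\cdot,u)$ converge to it from every point of $B=\prod_i(0,T_i]$.*

*Proof.* The map $\Phi$ sends $B$ into itself. The quantity $|y_i\,\partial\log\Phi_i/\partial y_i|$ is at most $b_i/\gamma_i$ in the first case of (4), and equals $y_i/(\gamma_i+y_i)$ in the second. Since $y_i$ is bounded on $B$, there is $\lambda<1$ such that
$$\sum_{l\in[n]}\left|\frac{\partial\log\Phi_i}{\partial\log x_l}\right|\le\lambda\qquad\text{on }B,\text{ for all }i .$$
In logarithmic coordinates $B$ is closed and convex, and $\Phi$ is a contraction for the maximum norm. This gives existence, uniqueness and convergence. The same inequality shows that, at the steady state, $\operatorname{diag}(x)^{-1}(\partial F/\partial x)\operatorname{diag}(x)$ is strictly diagonally dominant with negative diagonal. ∎

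**Theorem III.4 (Rule of signs).** *Suppose that no species is push-pull. Let $w_+$ and $w_-$, possibly infinite, be the numbers of positive and negative I/O walks. Then the response has at most $w_+$ rising phases and at most $w_-$ falling phases.*

*Proof.* First let the network be feedforward, so that each $x_i^*$ is a rational function of $u$. If $\operatorname{Re}y_i\geq0$, then $\operatorname{Re}\Phi_i>0$ in both cases of (4); in the first case, use $|\gamma_i+y_i|>b_i$. By induction along the graph, every $x_i^*$ is analytic with positive real part on $\operatorname{Re}u>0$.

Let $K_i(u,v)=(x_i^*(u)-x_i^*(v))/(u-v)$, so that $K_0=1$. Let $\beta_i$ be the numerator of the fraction in (4), and put $\chi_i(u)=\sqrt{\beta_i}/(\gamma_i+y_i^*(u))$. Subtracting (4) at two doses gives
$$K_i(u,v)=\varepsilon_i\,\chi_i(u)\chi_i(v)\sum_{l\to i}k_{il}K_l(u,v).$$
Expanding this recursion, we obtain
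$$K_j(u,v)=\sum_{\text{I/O paths }P}\operatorname{sgn}(P)\,\chi_P(u)\chi_P(v),\qquad \chi_P=\prod_{(l\to i)\in P}\sqrt{k_{il}}\,\chi_i .$$
The conclusion follows from Lemma II.3.

Now allow feedback. Define $x^{(0)}_i=T_ia_i/\gamma_i$ and $x^{(m+1)}=\Phi(x^{(m)},u)$. Then $x_j^{(m)}(u)$ is the response of a feedforward network with layers $0,\dots,m$, each containing a copy of every species. Layer $0$ is unregulated, and each later layer is regulated by the dose and by the preceding layer. This network has no push-pull species. Its I/O paths correspond, with their signs, to the I/O walks of $G$ of length at most $m$.

Hence $x_j^{(m)}$ has at most $w_+$ rising and $w_-$ falling phases. By Lemma III.3 it converges pointwise to the response, which inherits both bounds. ∎

In particular, adding positive feedback or more activating routes cannot create a $(w_-+1)$st falling phase, as long as it creates no new negative walk and no push-pull species. On the other hand, if a negative feedback loop meets an I/O walk, then $w_+=w_-=\infty$ and the rule gives no information. The next bounds cover that case.

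### C. Arbitrary feedback

An *I/O cover* of a set $S\subseteq[n]$ consists of an I/O path and some cycles, pairwise vertex-disjoint, whose nodes together form $S\cup\{0\}$. These subgraphs index the terms of the symbolic minor studied in [2], [3]. Let $\nu(G)$ be the number of sets $S$ that have an I/O cover. Every such set contains $j$, so $\nu(G)\le2^{n-1}$. For a feedforward network, $\nu(G)$ is the number of I/O paths.

We use two standard root counts.

- *Bernstein's theorem* [14]. If $n$ polynomials in $n$ variables have their exponents in lattice polytopes $P_1,\dots,P_n$, then they have at most $\mathrm{MV}(P_1,\dots,P_n)$ isolated common zeros in $(\mathbb C\setminus\{0\})^n$. The mixed volume is normalized to equal $1$ on $n$ copies of the standard simplex.
- *Bézout's theorem* [15]. A square polynomial system has at most as many isolated complex solutions as the product of its degrees.

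**Theorem III.5.** *Consider any network (3) and any nondegenerate branch whose response is not constant.*

1. *The response takes each value at no more than $\nu(G)$ doses.*
2. *The response has at most $n2^n+1$ phases.*

*Proof.* Near a point of the branch, the complex solutions $(x,u)$ of $F=0$ form the graph of a holomorphic function of $u$ that extends the branch. So if a polynomial does not vanish identically on the branch, each of its zeros on the branch is an isolated complex solution of the enlarged system.

(1) Fix the value of $x_j$. The doses with this response give distinct isolated zeros of $F_1,\dots,F_n$, with positive coordinates, in the $n$ unknowns $x_l$, $l\in\{0,\dots,n\}\setminus\{j\}$. Let $e_l$ be the corresponding unit vectors, and put
$$\Delta_i=\operatorname{conv}\big(\{0\}\cup\{e_l: l\to i,\ l\ne j\}\big).$$
The exponents of $F_i$ lie in $\Delta_i+[0,e_i]$ for $i\ne j$, and those of $F_j$ lie in $\Delta_j$.

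By multilinearity, the mixed volume is a sum over the sets $S\subseteq[n]$ containing $j$. The term for $S$ uses $\Delta_i$ for $i\in S$ and $[0,e_i]$ for $i\notin S$. It is at most $1$, since all these polytopes lie in the standard simplex. It is $0$ if some $k$ of them lie in a subspace of dimension less than $k$.

By Hall's theorem, the term is therefore $0$ unless the nodes $i\in S$ can be assigned distinct regulators in $(S\cup\{0\})\setminus\{j\}$. The edges of such an assignment enter each node of $S$ once, and leave each node of $(S\cup\{0\})\setminus\{j\}$ once. They form an I/O cover of $S$. So the mixed volume is at most $\nu(G)$.

(2) By Cramer's rule, the derivative of the response vanishes exactly where $M$ does, where $M$ is the determinant of $\partial F/\partial x$ with column $j$ replaced by $\partial F/\partial u$. The $F_i$ have degree at most $2$ in $(x,u)$, so $M$ has degree at most $n$. By Bézout's theorem, applied to $F_1,\dots,F_n,M$, there are at most $n2^n$ such doses. ∎

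### D. Sharpness

**Theorem III.6.** *For every $n\geq1$ and every interval $J$, there is a feedforward network with $n$ species and only inhibitory edges whose response has $2^{n-1}$ phases on $J$, and takes some value at $2^{n-1}$ doses.*

*Proof.* Let species $i$ be inhibited by all of $0,\dots,i-1$, with $k_{il}=1$ and $a_i=b_i=1/2$. Then $y_1=u$, and at steady state
$$x_i=\frac{T_i/2}{1+y_i},\qquad y_{i+1}=y_i+x_i .$$
We choose the $T_i$ inductively so that $y_i$ has $2^{i-1}$ phases on $J$, and some value $\eta_i>0$ is attained in the interior of every phase. For $i=1$, take any $\eta_1\in J$.

Given $\eta_i$, put $T_i=2(1+\eta_i)^2$. Then $y_{i+1}=h(y_i)$, where
$$h(y)=y+\frac{(1+\eta_i)^2}{1+y}.$$
The function $h$ decreases for $y<\eta_i$ and increases for $y>\eta_i$. Thus every phase of $y_i$ splits into two phases of $y_{i+1}$. The old turning points remain, because $y_i\neq\eta_i$ there. Each new phase attains its minimum $2\eta_i+1$ at an endpoint, so any slightly larger number serves as $\eta_{i+1}$.

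The output $x_n$ is a strictly decreasing function of $y_n$, which completes the proof. ∎

**Corollary III.7.** *The least number of species in a feedforward network whose response has $k$ or more phases is exactly $1+\lceil\log_2k\rceil$. Among all networks, this is also the least number of species for which a nonconstant response on a nondegenerate branch can take the same value at $k$ doses.*

*Proof.* Combine Theorems III.2, III.5 and III.6. ∎

If the dose acts only on $x_1$ and $j\ne1$, as in [2], then every I/O path contains $1$ and $j$. The sharp bound becomes $2^{n-2}$. It is attained by applying Theorem III.6 with $x_1$ in the role of the dose.

The rule of signs is also sharp, and it places no restriction on where the turning points lie.

**Theorem III.8.** *Given doses $0<u_1<\dots<u_{k-1}$ and an initial direction, there is a feedforward network with $k$ I/O paths and no push-pull species whose response starts in that direction and turns exactly at these doses. For this network, both bounds in Theorem III.4 are equalities.*

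*Proof.* By linear algebra, there is a nonzero function $f(u)=\sum_{i=1}^kc_i/(u+i)$ with $f'(u_l)=0$ for all $l$. By Lemma II.1 every $c_i$ is nonzero, and the $u_l$ are simple zeros of $f'$ and its only positive zeros. Replacing $f$ by $-f$ if necessary gives the required initial direction.

Take species $1,\dots,k$ with $a_i=b_i=i/2$, $T_i=2|c_i|/i$ and $k_{i0}=1$. Let the dose inhibit species $i$ if $c_i>0$, and activate it if $c_i<0$. By (4), $\sum_ix_i^*=f+\text{const}$. Let these species activate one further species, the output, with unit rate constants. The response has $k=w_++w_-$ phases, so equality holds in both bounds. ∎

Two examples show why Theorem III.4 is stated as it is.

**Example III.9 (Push-pull species).** Let all basal rates $a_i,b_i$ equal $\epsilon$. For $i\in[k]$, put $\theta_i=R^i$. Let the dose inhibit a species $B_i$ with total $\theta_i^2/\epsilon$. Let a species $A_i$ with total $1$ be activated by the dose and inhibited by $B_i$. These edges have unit rate constants, so that
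$$x_{A_i}^*\to \frac{u^2}{u^2+\theta_i^2}\qquad\text{as }\epsilon\to0 .$$
The output has total $1$. It is activated by each $A_i$ with constant $\theta_i$, and inhibited by the dose with constant $1$. Then
$$\frac{x_j^*}{1-x_j^*}\to\sum_{i=1}^k\frac{\theta_iu}{u^2+\theta_i^2}.$$
The limit is at least $1/2$ at $u=R^i$, and at most $kR^{-1/2}$ at $u=R^{i\pm1/2}$. For large $R$ and small $\epsilon$, the response has at least $k$ falling phases, although there is only one negative I/O path.

**Example III.10 (Walks versus paths).** Let all basal rates and totals equal $1$. Let the dose activate $A$ and $A'$ with unit constants, so that both equal $s=(1+u)/(2+u)$. The functions $g_i(s)=(1+is)/(2+is)$, $i\in[k]$, have distinct poles and are linearly independent. Hence some combination $\sum_i c_ig_i$, with all $c_i\neq0$, has alternating signs at $k$ doses.

Attach a species $B_i$ to $A$ if $c_i>0$, and to $A'$ if $c_i<0$. It is activated by that species with constant $i$, and activates it in return with constant $\epsilon|c_i|$. At each fixed dose,
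$$x_A^*-x_{A'}^*=\epsilon(1-s)^2\sum_ic_ig_i(s)+O(\epsilon^2).$$
Finally, let $A'$ inhibit a species $Y$ with constant $4\eta$. Let $A$ and $Y$ activate the output with constants $\eta$ and $1$. Then
$$y_j^*=\tfrac12+\eta\,(x_A^*-x_{A'}^*)+O(\eta^2).$$
Choosing first $\epsilon$ and then $\eta$ small gives at least $k-1$ phases. The network has two I/O paths and no push-pull species.

## IV. Alternative forms of regulation

Regulators may act cooperatively, or through a molecule with many states. Suppose that a molecule switches among finitely many states, irreducibly, with rates that are polynomials with nonnegative coefficients in the concentrations of its regulators. By the matrix-tree theorem, the probability of any nonempty set of states is a ratio of two such polynomials [16]. Hill functions with integer exponents have the same form. In this wider class, the maximum number of phases can be found for every acyclic graph.

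**Definition IV.1.** Let $G$ be an unsigned acyclic digraph on $\{0,\dots,n\}$, in which every node is reachable from $0$. Give each edge $l\to i$ an integer *order* $h_{il}\geq1$. A *network of rational modules* on $G$ assigns to each $i\in[n]$ a steady state relation $x_i=N_i/D_i$. Here $N_i,D_i$ are nonzero polynomials in the regulators of $i$, with nonnegative coefficients and degree at most $h_{il}$ in $x_l$.

A module is not required to be monotonic in each of its regulators.

**Theorem IV.2.** *On any interval $J$, the largest number of phases of the response, over all networks of rational modules on $G$, is exactly*
$$d(G)=\sum_{\text{I/O paths }P}\ \prod_{(l\to i)\in P}h_{il}.$$

*Proof.* Put $d_0=1$ and $d_i=\sum_{l\to i}h_{il}d_l$, so that $d_j=d(G)$. Clearing denominators as in Theorem III.2 writes $x_i^*(u)$ as a ratio of polynomials with nonnegative coefficients and degree at most $d_i$. Lemma II.1 gives the upper bound.

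For the lower bound, choose $h_{il}$ positive thresholds $\theta$ for each edge $l\to i$, and define
$$x_i=\frac12+\frac12\prod_{l\to i}\ \prod_{\theta}\frac{x_l-\theta}{x_l+\theta}.\tag{5}$$
This is a rational module. Indeed, $\prod(x_l+\theta)+\prod(x_l-\theta)$ has nonnegative coefficients.

We choose the thresholds along the graph so that $x_i^*-1/2$ has at least $d_i$ simple zeros in $J$. For $l=0$ take $\theta\in J$, and for $l\neq0$ take $\theta$ close to $1/2$. By induction, the corresponding factor in (5) has at least $d_l$ simple zeros in $J$. Excluding finitely many values at each choice ensures that different factors have no common zero. The product then has at least $d_i$ simple zeros. A phase contains at most one of them, so $x_j^*$ has at least $d_j$ phases. ∎

The module (5) is the probability that an even number of independent binding sites are empty.

## V. Application to immune T-cell activation

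In the model of [1], [2], antigen with total concentration $L_T$ binds to receptors with total concentration $R_T$. The resulting complexes $C_0,\dots,C_N$ pass through the steps of kinetic proofreading. We use one result from [2, Section V]: at steady state,
$$C_i^*=A_i\,C_T^*(L_T),$$
where the constants $A_i>0$ do not depend on $L_T$, and the total $C_T^*\in(0,R_T)$ is strictly increasing in $L_T$.

Let the complexes act catalytically on a downstream activation-inhibition network with $n$ species. As in [2], this network does not act back on the proofreading steps. Each downstream species may be activated by some of the complexes, or inhibited by some of them, but not both. Let $G$ be the downstream graph, with all complexes merged into node $0$.

**Corollary V.1.** *For any number of proofreading steps and any rate constants, the response to $L_T$ satisfies the following.*

1. *If $G$ is acyclic, it has at most as many phases as $G$ has I/O paths.*
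2. *If $G$ has no push-pull species, it has at most $w_+$ rising and $w_-$ falling phases.*
3. *For any $G$, a nonconstant response on a nondegenerate branch takes each value at most $\nu(G)\le 2^{n-1}$ times, and has at most $n2^n+1$ phases.*

*Proof.* At steady state, the complexes that regulate a species act as a positive multiple of $u=C_T^*$. So the downstream steady states are those of (3). An increasing change of dose preserves rising phases, falling phases, and the number of doses with a given response. Apply Theorems III.2, III.4 and III.5. ∎

Thus a downstream IFFL with two paths and no feedback can produce a bell-shaped response, but never a rebound after the fall. Four measurements that rise, fall and rise again reject that architecture for all parameter values. Five phases reject every feedforward network with three downstream species.

## VI. Discussion

For activation-inhibition networks, the requirement of an IFFL is the first case of a counting principle. Without feedback, each phase of the response needs its own path. If there are no push-pull species, each phase needs its own walk of the matching sign. These statements involve no rate constants, and a violation can be detected from finitely many measurements.

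Two questions remain open. First, with arbitrary feedback we have only shown that the largest number of phases for $n$ species lies between $2^{n-1}$ and $n2^n+1$. We do not know whether feedback can exceed the feedforward value. Second, Theorem IV.2 is exact for every acyclic graph, but it allows modules that are not monotonic in their regulators. For a prescribed signed graph with the kinetics (3), we do not claim that the bounds are always attained, and a formula for the exact maximum is not known to us.
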